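\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\pa}[1]{\textbf{\textit{(#1)}}}

\title{\LARGE\bf A Sharp Threshold for Scalable Multi-Agent\\ Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a network of agents with concave general utilities can reach the entropy-regularized global optimum using local information and polynomial computation. Let $\gamma$ be the discount factor, $\tau$ the entropy weight and $R$ the range of the shadow rewards, and let $\rho$ and $\sigma$ bound the first- and second-order influences in the transitions. We prove that a phase transition occurs at
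\[
\frac{\sigma R}{\tau}=\frac{4}{\gamma}\,(1-\gamma\rho)\,(1-\sqrt{\gamma}\,\rho)_+^2 .
\]
Below this value, on every bounded-degree network, a distributed algorithm learns a policy that is $\epsilon$-optimal among all centralized, history-dependent policies. It needs communication radius $\mc O(\log(1/\epsilon))$, $\mc O(\epsilon^{-2}\log n)$ sampled transitions and $\operatorname{poly}(1/\epsilon)\log n$ operations per agent, where $n$ is the number of agents. For every larger value of the ratio, there are bounded-degree classes on which a constant accuracy is NP-hard to achieve and requires communication radius $\Omega(\log n)$, even with a known model and linear utilities.
\end{abstract}

\section{INTRODUCTION}

Exploration, imitation and related tasks have objectives that are nonlinear in the occupancy measure of a policy \cite{hazan,variational}. Zhang et al.\ \cite{shadow} brought such \textit{general utilities} to cooperative multi-agent reinforcement learning (MARL). Building on the localization method of Qu, Wierman and Li \cite{qu}, Ying, Ding, Koppel and Lavaei \cite{source} then removed the need to observe the whole network. Their method and its constrained successor \cite{safe} find approximate stationary points within a class of localized policies.

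However, a stationary point can be far from the best localized policy, and that policy can be far from the best centralized one. Existing global guarantees close these gaps only in part. The bound of \cite{alfano} contains a transfer error that need not vanish. The closest result is due to Zhang et al.\ \cite{lpi}, who treat linear utilities under strong entropy regularization and compare with centralized product policies. Their optimality gap decays polynomially in the communication radius $\kappa$. Accuracy $\epsilon$ therefore calls for $\kappa=\operatorname{poly}(1/\epsilon)$, at a cost exponential in the size of a $\kappa$-neighborhood. More recently, \cite{avg} showed that a dominant entropy term restores global convergence for average rewards, among policies that see only their own state. These conditions are sufficient, and they leave open where scalable global optimization stops being possible.

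We locate that boundary. With the parameters defined in Section \ref{sec:assump}, let
\begin{equation}\label{eq:thetac}
\theta_c(\gamma,\rho):=\frac{4}{\gamma}(1-\gamma\rho)(1-\sqrt\gamma\,\rho)_+^2 .
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We show that the second differences of the optimal shadow Q-function obey a matrix Riccati inequality. When $\sigma R/\tau<\theta_c$, they decay exponentially with distance (Proposition \ref{prop:riccati}).
\item Throughout this regime, we give a distributed algorithm that is $\epsilon$-optimal against all policies. Its radius is logarithmic in $1/\epsilon$ and its cost is polynomial in $1/\epsilon$, even when neighborhoods grow exponentially (Theorem \ref{thm:upper}).
\item We prove that $\theta_c$ cannot be replaced by any larger number, for any $\gamma$ and $\rho$. Beyond it, both efficient computation and locality fail (Theorem \ref{thm:lower}).
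\end{itemize}

The result is a control counterpart of the Weitz--Sly transition for the hard-core model \cite{weitz,sly}. The idea of finding a spatially decaying class that the soft Bellman operator preserves comes from \cite{lpi}. What makes the threshold exact is the use of second differences, which lets the interaction between an agent's own state and action be removed without loss. Polynomial-time planners for regularized problems appear in \cite{grill,meunier}, where the action is treated as a single variable. Our planner must handle exponentially many joint actions locally, and it borrows the Bernoulli race of \cite{dughmi} and the coupling of Glauber updates used in \cite{liuyin}. The reduction follows the two-phase gadget method of \cite{sly}, with mean-field gadgets as in \cite{gkk}. A related obstruction to local coordination in static games is studied in \cite{hrt}.

\subsection{Notations}
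We write $\TV$, $\KL$ and $\Ent$ for total variation distance, relative entropy and Shannon entropy, and $\mu g$ for the expectation of $g$ under $\mu$. Logarithms are natural. The size $|\cdot|$ of a signed measure is half of its $\ell_1$-norm. For a real function, $\osc g=\max g-\min g$.

Let $g$ be a real- or measure-valued function on a finite product space. We denote by $\osc_j g$ the largest change of $g$ caused by changing coordinate $j$. For $j\ne k$, let
\[
K(g)_{jk}:=\max\big|g(x_j,x_k)-g(x_j',x_k)-g(x_j,x_k')+g(x_j',x_k')\big|,
\]
where the other coordinates are equal in the four terms and are also maximized over. We put $K(g)_{jj}=0$. Matrix inequalities are entrywise. Given a graph distance $d$ and a nonnegative matrix $A$, let $\|A\|_\beta$ be the largest row or column sum of $(e^{\beta d(i,j)}A_{ij})$. For $\beta\geq0$, this norm is submultiplicative.

\section{PROBLEM FORMULATION}

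The agents $\mc N=\{1,\dots,n\}$ are the vertices of a connected graph with degrees at most $\Delta$, and $\mc N_i^\kappa=\{j:d(i,j)\le\kappa\}$. The discount factor is $\gamma\in(0,1)$, and the initial state has an arbitrary distribution $\xi$.

\paragraph{Spaces and Transitions} Agent $i$ has a state $s_i\in\mc S_i$ and an action $a_i\in\mc A_i$, with $|\mc S_i||\mc A_i|\le q$. We write $z=(s,a)$ and treat $z_i=(s_i,a_i)$ as one coordinate of $z$. The kernel is $P(s'|z)=\prod_iP_i(s_i'|z)$, where $P_i$ depends only on $z_{\mc N_i^1}$.

\paragraph{Policies} A general policy draws the joint action from any distribution, which may depend on the entire history. A stationary policy is \textit{$\kappa$-local} if, at each step, every agent draws an independent random seed and $a_i$ is a function of the current states and seeds in $\mc N_i^\kappa$. One exchange with $\mc N_i^\kappa$ thus suffices to act. Sending seeds along with states lets nearby agents correlate their actions, as the optimal policy generally does.

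\paragraph{Objective} Let $\lambda_i^\pi(z_i)=\sum_t\gamma^t\Pr(z_i^t=z_i)$ be the local occupancy measure. It lies in the set $\Lambda_i$ of nonnegative vectors with total mass $1/(1-\gamma)$. For an entropy weight $\tau>0$, the objective is
\begin{equation}\label{eq:obj}
F(\pi):=\frac1n\Big[\sum_{i\in\mc N}f_i(\lambda_i^\pi)+\tau\mc H(\pi)\Big],\qquad \mc H(\pi):=\sum_{t\ge0}\gamma^t\Ent(a^t\mid s^t).
\end{equation}
For product policies, $\mc H$ is the usual sum of the agents' discounted entropies. Our benchmark is $F^\star:=\sup_\pi F(\pi)$ over all general policies.

We abbreviate $\lambda=(\lambda_i)_i$ and $f(\lambda)=\sum_if_i(\lambda_i)$. For a reward $r(z)=\sum_ir_i(z_i)$, we set $\langle r,\lambda\rangle=\sum_i\langle r_i,\lambda_i\rangle$ and $J_r(\pi)=\langle r,\lambda^\pi\rangle+\tau\mc H(\pi)$. The conditional law of $a^t$ given $s^t=s$ is denoted by $\pi_t(\cdot|s)$. For every policy and every function $V$ of the state, telescoping gives
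\begin{equation}\label{eq:telescope}
\langle r,\lambda^\pi\rangle=\xi V+\sum_{t\ge0}\gamma^t\,\E\big[r(z^t)+\gamma PV(z^t)-V(s^t)\big].
\end{equation}

\section{Local Gibbs Policy Algorithm with Shadow Reward}\label{sec:alg}

\subsection{Interaction Assumption}\label{sec:assump}

\begin{assumption}\label{as:trans}
The matrices $M_{ij}:=\osc_jP_i$ and $\Sigma:=\sum_iK(P_i)$ satisfy $\|M\|_0\le\rho<1/\gamma$ and $\|\Sigma\|_0\le\sigma$.
\end{assumption}

\begin{assumption}\label{as:util}
Each $f_i$ is concave on $\Lambda_i$. For $\lambda_i,\lambda_i'\in\Lambda_i$, its gradient, the shadow reward, satisfies \pa{I} $\osc\nabla f_i(\lambda_i)\le R$ and \pa{II} $\|\nabla f_i(\lambda_i)-\nabla f_i(\lambda_i')\|_\infty\le L_\lambda\|\lambda_i-\lambda_i'\|_1$.
\end{assumption}

The matrix $M$ is the influence matrix of \cite{alfano,source}, except that we bound its column sums as well as its row sums. The parameter $\sigma$ measures how far the influences of different agents are from being additive. Since $K(P_i)_{jk}\le2M_{ij}$, one may always take $\sigma=2\Delta\rho$.

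In Sections \ref{sec:alg} and \ref{sec:conv}, we suppose that $\sigma R/\tau<\theta_c(\gamma,\rho)$. By continuity, we can fix $\bar\rho>\rho$ and $\bar\sigma>\sigma$ such that
\begin{equation}\label{eq:sub}
\alpha:=\sqrt\gamma\,\bar\rho\in(0,1),\qquad L:=\frac{R}{1-\gamma\bar\rho},\qquad \gamma L\bar\sigma\le4\tau(1-\alpha)^2 .
\end{equation}
We also fix $\beta>0$ with $e^\beta\rho<\bar\rho$ and $e^{2\beta}\sigma<\bar\sigma$. A kernel is called \textit{regular} if $\|M\|_\beta\le\bar\rho$ and $\|\Sigma\|_\beta\le\bar\sigma$.

The entries of $M$ and $\Sigma$ vanish beyond distances one and two, respectively, so $P$ is regular. Perturbing every table $P_i(\cdot|z_{\mc N_i^1})$ by $\epsilon_1$ in total variation increases $\|M\|_0$ and $\|\Sigma\|_0$ by at most $4(\Delta+1)^2\epsilon_1$. The perturbed kernel is therefore also regular when $\epsilon_1$ is below a positive constant.

\subsection{Optimal Shadow Q-function}

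Fix a regular kernel $P$ and a reward $r=\sum_ir_i$ with $\osc r_i\le R$. Soft value iteration is
\[
Q_0=0,\qquad V_h(s)=\tau\log\sum_ae^{Q_h(s,a)/\tau},\qquad Q_{h+1}=r+\gamma PV_h .
\]
It is a $\gamma$-contraction in the supremum norm. We denote the limits by $Q_\infty$ and $V_\infty$, and we define the Gibbs policy $\pi_r(a|s)=\exp\big((Q_\infty(s,a)-V_\infty(s))/\tau\big)$. We use the following classical estimates. Part \pa{III} is due to F\"ollmer \cite{follmer}.

\begin{lemma}\label{lem:dob}
Let $\mu\propto e^{U/\tau}$ on a finite product space, with $K(U)\le4\tau C$ and $\|C\|_0<1$. Put $D=\sum_{m\ge0}C^m$.
\pa{I} Changing coordinate $k$ moves the conditional law of coordinate $j$ by at most $C_{jk}$ in total variation.
\pa{II} If $\nu\propto e^{(U+U')/\tau}$, then $|\nu g-\mu g|\le\frac1{4\tau}\sum_{l,j}(\osc_lg)D_{lj}\osc_jU'$.
\pa{III} $|\Cov_\mu(g,g')|\le\frac14\sum_{l,j}(\osc_lg)D_{lj}\osc_jg'$.
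\end{lemma}

\begin{proof}
If $p_t\propto p_0e^{tg}$, then $\frac{d}{dt}p_t(A)=\Cov_{p_t}(\mathbf 1_A,g)$. Hence
\begin{equation}\label{eq:tilt}
\TV(p_0,p_1)\le\tfrac14\osc g,
\end{equation}
which gives \pa{I}. Dobrushin's comparison theorem \cite[Theorem 8.20]{georgii} states that, under \pa{I} and $\|C\|_0<1$, we have $|\nu g-\mu g|\le\sum_{l,j}(\osc_lg)D_{lj}b_j$ whenever the conditional laws of coordinate $j$ under $\mu$ and $\nu$ are always within $b_j$ in total variation. Together with \eqref{eq:tilt}, this gives \pa{II}. For \pa{III}, take $U'=t\tau g'$ in \pa{II}, divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:riccati}
For all $h\in\{0,1,\dots,\infty\}$ and $j\in\mc N$,
\[
\osc_jV_h\le\osc_jQ_h\le L,\qquad \|K(Q_h)\|_\beta\le4\tau(1-\alpha),\qquad \|K(V_h)\|_\beta\le4\tau\,\frac{1-\alpha}{\alpha}.
\]
\end{proposition}

\begin{proof}
The bounds on $Q_0$ are trivial, and $\osc_jV_h\le\osc_jQ_h$ follows from the definition of $V_h$. Suppose that the bounds on $Q_h$ hold, and put $C=K(Q_h)/(4\tau)$ and $D=(I-C)^{-1}$.

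\textit{Step 1: the soft maximum.} We claim that
\begin{equation}\label{eq:softmax}
K(V_h)\le4\tau\,C(I-C)^{-1}.
\end{equation}
Fix $j\ne k$ and the states of the other agents. Let $W(z_j,z_k)=\tau\log\sum e^{Q_h/\tau}$, where the sum is over the actions of the other agents. Given $z_j,z_j',z_k,z_k'$, let $U_{uv}$, $(u,v)\in[0,1]^2$, be the bilinear interpolation of the four corresponding sections of $Q_h$. Under the measure proportional to $e^{U_{uv}/\tau}$,
\[
\partial_u\partial_v\Big[\tau\log\sum e^{U_{uv}/\tau}\Big]=\E[\partial_u\partial_vU_{uv}]+\frac1\tau\Cov(\partial_uU_{uv},\partial_vU_{uv}).
\]
By convexity, $K(U_{uv})_{lm}\le4\tau C_{lm}$, $\osc_l\partial_uU_{uv}\le4\tau C_{jl}$ and $\osc_m\partial_vU_{uv}\le4\tau C_{mk}$. Also, $|\partial_u\partial_vU_{uv}|\le4\tau C_{jk}$. By Lemma \ref{lem:dob} \pa{III}, the absolute value of the derivative is at most
\[
\vartheta:=4\tau(C+CDC)_{jk}=4\tau(CD)_{jk}.
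\]
Integrating over the square gives $W(z_j,z_k)+W(z_j',z_k')\le\vartheta+W(z_j,z_k')+W(z_j',z_k)$. Divide by $\tau$, exponentiate, and sum over the four actions $a_j,a_k,a_j',a_k'$. Both sides factorize, and we obtain
\[
V_h(s_j,s_k)+V_h(s_j',s_k')\le\vartheta+V_h(s_j,s_k')+V_h(s_j',s_k).
\]
Exchanging $s_k$ and $s_k'$ gives the opposite bound. This proves \eqref{eq:softmax}, and hence the bound on $\|K(V_h)\|_\beta$.

\textit{Step 2: the transition.} The value $PV_h(z)$ is a multilinear form in $P_1(\cdot|z),\dots,P_n(\cdot|z)$. A signed measure of mass zero and size $w$ is $w$ times a difference of two probability measures. Placing it in slot $i$, with probability measures elsewhere, makes the form at most $w\osc_iV_h$ in absolute value. Placing two such measures, of sizes $w$ and $w'$, in slots $i\neq l$ makes it at most $ww'K(V_h)_{il}$.

The first bound gives $\osc_jQ_{h+1}\le R+\gamma L\sum_iM_{ij}\le L$. Next, interpolate each $P_i$ bilinearly between four choices of $(z_j,z_k)$. Its derivatives $\partial_u$, $\partial_v$ and $\partial_u\partial_v$ have mass zero and sizes at most $M_{ij}$, $M_{ik}$ and $K(P_i)_{jk}$. The product rule gives $K(PV_h)\le L\Sigma+M^\top K(V_h)M$. Since $K(r)=0$, we arrive at the Riccati inequality
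\begin{equation}\label{eq:riccati}
\frac{K(Q_{h+1})}{4\tau}\le\frac{\gamma L}{4\tau}\Sigma+\gamma M^\top C(I-C)^{-1}M .
\end{equation}
By \eqref{eq:sub}, the norm $\|\cdot\|_\beta$ of the right side is at most $(1-\alpha)^2+\alpha^2\frac{1-\alpha}{\alpha}=1-\alpha$. This closes the induction, and the bounds pass to the limit.
\end{proof}

\subsection{Local Estimator of Q-function Differences}

A neighborhood of radius $\mc O(\log(1/\epsilon))$ can contain $\operatorname{poly}(1/\epsilon)$ agents, so even a truncated Q-table can be exponentially large. We instead estimate single differences of $Q_h$ on demand. We count arithmetic operations, evaluations of elementary functions and of $\nabla f_i$, and elementary random draws at unit cost.

We use the \textit{exponential Bernoulli race} of \cite{dughmi}. Suppose that, for each $b\in\mc A_l$, we can draw independent copies of a variable $X_b\in[-L,L]$. In each round, pick $b$ uniformly and draw a Poisson number, with mean $2L/\tau$, of copies of $X_b$. For each copy, toss a coin with success probability $(X_b+L)/(2L)$. Output $b$ if all coins succeed, and otherwise repeat. A proposal $b$ is accepted with probability $e^{(\E X_b-L)/\tau}$. The output therefore has law proportional to $e^{\E X_b/\tau}$, and the expected number of rounds is at most $e^{2L/\tau}$.

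Fix a default state and action for every agent, and a large constant $c_1>1$. Algorithm \ref{alg:diff} takes two configurations $z,z'$ that differ only at agent $j$. Its recursive calls ask for less accuracy when they are farther away or earlier in the Gibbs sampler.

\begin{algorithm}[ht]
\caption{$\Diff(h,\eta,j,z,z')$}\label{alg:diff}
\begin{algorithmic}[1]
\STATE If $h=0$, return $0$. Otherwise, set $\bar\eta=\eta/c_1$ and $X_0=r_j(z_j')-r_j(z_j)$.
\STATE For $i\in\mc N_j^1$, write $P_i(\cdot|z')-P_i(\cdot|z)=w_i(\nu_i^+-\nu_i^-)$ with probability measures $\nu_i^\pm$ and $0\le w_i\le M_{ij}$. Select $i$ with probability $w_i/\bar\rho$. If no agent is selected, return $X_0$.
\STATE Set $\eta_{l,k}=\bar\eta\,e^{\beta d(i,l)}(1+\alpha)^k$, and let $k_0$ be the least integer with $\eta_{i,k_0}\ge1$.
\STATE Draw $s_i^\pm\sim\nu_i^\pm$. For $l\ne i$ with $\eta_{l,0}<1$, draw $s_l^+=s_l^-$ from $P_l(\cdot|z')$ if $l<i$, and from $P_l(\cdot|z)$ if $l>i$. All other states take default values.
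\STATE Draw $u$ uniformly from $[0,1]$, and let $a$ be the default joint action.
\FOR{$k=k_0-1,\dots,0$, and each $l$ with $\eta_{l,k}<1$ in turn}
\STATE Resample $a_l$ by the race. A copy of $X_b$ is a call $\Diff(h-1,\eta_{l,k},l,(s,a),(s,b,a_{-l}))$, where a fresh coin sets $s=s^+$ with probability $u$ and $s=s^-$ otherwise.
\ENDFOR
\STATE Return $X_0+\gamma\bar\rho\,\Diff(h-1,\bar\eta,i,(s^-,a),(s^+,a))$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:diff}
There are constants $c_1,B,p$ such that, for all finite $h$ and all $\eta\in(0,1]$, the output $X$ of Algorithm \ref{alg:diff} has the following properties.
\pa{I} $|X|\le L$ and $|\E X-(Q_h(z')-Q_h(z))|\le\eta$.
\pa{II} Its expected cost is at most $B^{h+1}\eta^{-p}$.
\pa{III} It uses only the data of agents within distance $\beta^{-1}\log(1/\eta)+\mc O(h)$ of $j$.
\end{proposition}

\begin{proof}
We use induction on $h$. The bound $|X|\le R+\gamma\bar\rho L=L$ is immediate. If line 4 sampled every coordinate, telescoping the product kernel would give
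\[
Q_h(z')-Q_h(z)=X_0+\gamma\sum_iw_i\,\E\big[V_{h-1}(s^+)-V_{h-1}(s^-)\mid i\big].
\]
The default values change the difference inside the expectation by at most
\[
\sum_{l:\,\eta_{l,0}\ge1}K(V_{h-1})_{il}\le\bar\eta\,\|K(V_{h-1})\|_\beta=\mc O(\bar\eta).
\]
Let $g(a)=Q_{h-1}(s^+,a)-Q_{h-1}(s^-,a)$ and $\mu_u\propto\exp\big((Q_{h-1}(s^-,\cdot)+ug)/\tau\big)$. Differentiating in $u$ shows that $V_{h-1}(s^+)-V_{h-1}(s^-)=\int_0^1\mu_ug\,du$.

Condition on $i$, $s^\pm$ and $u$. Lemma \ref{lem:dob} applies to $\mu_u$ with $C=K(Q_{h-1})/(4\tau)$. By induction and \eqref{eq:tilt}, the update in line 7 is within $c_2\eta_{l,k}$ of the conditional law under $\mu_u$, where $c_2=\max\{1,1/(2\tau)\}$. Run a second chain that starts from $\mu_u$ and updates the same sites exactly, and couple the updates optimally. Let $p_l$ be the probability that the chains disagree at $l$.

We claim that $p_l\le c_2\eta_{l,k}/\alpha^2$ for all $l$ after sweep $k$. This is trivial initially, with $k=k_0$, and for the sites that sweep $k$ skips. During sweep $k$, the bound with index $k+1$ remains valid at all sites. Since $\eta_{m,k+1}\le e^{\beta d(l,m)}\eta_{l,k+1}$, an updated site satisfies
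\[
p_l\le\sum_mC_{lm}\frac{c_2\eta_{m,k+1}}{\alpha^2}+c_2\eta_{l,k}\le\big((1-\alpha)(1+\alpha)+\alpha^2\big)\frac{c_2\eta_{l,k}}{\alpha^2},
\]
which proves the claim. Now $\osc_ig\le2L$, and $\osc_lg\le4\tau C_{il}$ for $l\ne i$. Hence $|\E g(a)-\mu_ug|\le(2L+4\tau)c_2\bar\eta/\alpha^2$. The call in line 9 adds a bias of at most $\bar\eta$. The total bias is $\mc O(\bar\eta)$, with a constant independent of $h$ and $c_1$, so a large $c_1$ gives \pa{I}.

Choose $p$ with $e^{p\beta}=2\Delta$. At most $\Delta^m$ agents lie at distance $m$ from $i$, so $\sum_{l,k\geq0}\eta_{l,k}^{-p}=\mc O(\eta^{-p})$. This sum also bounds the number of updates and of stored non-default coordinates. By Wald's identity, a race costs at most a constant times the largest expected cost of one of its calls. The total expected cost is thus $\mc O(B^h\eta^{-p})$, with a constant independent of $h$ and $B$. A large $B$ gives \pa{II}.

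Finally, $d(j,l)+\beta^{-1}\log(1/\eta_{l,k})\le1+\beta^{-1}\log(c_1/\eta)$. Each level of recursion therefore enlarges the radius by a constant, which proves \pa{III}.
\end{proof}

\subsection{Local Execution of the Gibbs Policy}

\begin{proposition}\label{prop:local}
For every $\zeta\in(0,1/2)$, there is a $\kappa$-local policy $\widetilde\pi_r$ with $\kappa=\mc O(\log(1/\zeta))$ such that
\[
\max_s\KL\big(\widetilde\pi_r(\cdot|s)\,\|\,\pi_r(\cdot|s)\big)\le n\zeta .
\]
Agent $i$ computes its action in expected time $\operatorname{poly}(1/\zeta)$, using $(P_l,r_l)$ only for $l\in\mc N_i^\kappa$.
\end{proposition}

\begin{proof}
The construction has parameters $H,t_1,\kappa_0,\eta$. The seed of agent $l$ contains a rate-one Poisson process on $[0,t_1]$. Each point carries independent standard exponential marks $(E_b)_{b\in\mc A_l}$, which turn a distribution $\mu$ into the sample $\arg\min_bE_b/\mu(b)$. With common marks, two positive distributions $\mu$ and $\nu$ both select $b$ with probability
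\[
\Big(\sum_{b'}\max\Big\{\frac{\mu(b')}{\mu(b)},\frac{\nu(b')}{\nu(b)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(b),\nu(b)\}}{1+\TV(\mu,\nu)}.
\]
Summing over $b$ shows that the two samples differ with probability at most $2\TV(\mu,\nu)$.

Let $\mu_H\propto e^{Q_H(s,\cdot)/\tau}$ and $C=K(Q_H)/(4\tau)$. The \textit{ideal chain} starts from the default action. At each point of agent $l$, it uses the marks to resample $a_l$ from its conditional law under $\mu_H$. Under the optimal coupling of updates with a stationary chain, the disagreement probabilities obey $\dot p\le-p+Cp$. They are thus at most $e^{-\alpha t_1}$ at time $t_1$.

Agent $i$ privately simulates this chain on $\mc N_i^{\kappa_0}$, with the same points and marks and with default states and actions outside. It estimates each required difference of $Q_H$ by averaging $\lceil\eta^{-2}\rceil$ calls of $\Diff(H,\eta,\dots)$. By Proposition \ref{prop:diff} and \eqref{eq:tilt}, the resulting conditional law has expected total variation error at most $c_3\eta$, for a constant $c_3$. The agent then plays coordinate $i$ of its simulation.

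Now let $p_l(t)$ be the probability that this simulation and the ideal chain disagree at $l\in\mc N_i^{\kappa_0}$, and put $p_l=1$ outside this set. Inside it,
\[
\dot p_l\le-p_l+2(Cp)_l+2c_3\eta,\qquad p_l(0)=0 .
\]
The vector $\bar p_l(t)=e^t\big(e^{\beta(d(i,l)-\kappa_0)}+c_3\eta/\alpha\big)$ satisfies $C\bar p\le(1-\alpha)\bar p$ and $\alpha\bar p_l\ge c_3\eta$. It is therefore a supersolution, and it is at least one outside $\mc N_i^{\kappa_0}$. Since $C\ge0$, the comparison principle gives $p\le\bar p$.

Gluing the couplings, we can couple the played joint action with a sample of $\mu_H$ so that each coordinate differs with probability at most
\[
\zeta':=e^{-\alpha t_1}+e^{t_1}\big(e^{-\beta\kappa_0}+c_3\eta/\alpha\big).
\]
The bound $\osc_jQ_H\le L$ and Fano's inequality, applied to each coordinate, give
\[
\tau\KL(\widetilde\pi_r\|\mu_H)=(\mu_HQ_H-\widetilde\pi_rQ_H)+\tau(\Ent\mu_H-\Ent\widetilde\pi_r)=\mc O(n\sqrt{\zeta'}).
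\]
Shifting each $r_i$ into $[0,R]$ changes none of these policies. After this shift, $\|Q_H-Q_\infty\|_\infty=\mc O(n\gamma^H)$, so $|\log(\mu_H/\pi_r)|=\mc O(n\gamma^H)$. It remains to make $\sqrt{\zeta'}+\gamma^H$ a small multiple of $\zeta$. This is achieved with $H,t_1,\kappa_0,\log(1/\eta)=\mc O(\log(1/\zeta))$. The bounds on cost and radius then follow from Proposition \ref{prop:diff} and $|\mc N_i^{\kappa_0}|=\operatorname{poly}(1/\zeta)$.
\end{proof}

\subsection{Algorithm Design}

Algorithm \ref{alg:main} first estimates the local kernels. It then searches for the right shadow reward by conditional gradient steps, as in \cite{hazan}. Such steps normally return a mixture of policies, which would require a random index shared by the whole network. We return only the policy for the last shadow reward.

\begin{algorithm}[ht]
\caption{Distributed Local Gibbs Policy Algorithm With Shadow Reward}\label{alg:main}
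\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\epsilon_1$. Set $\zeta=\epsilon_1^4$ and $T=\lceil\zeta^{-1}\log(1/\zeta)\rceil$.
\STATE Each agent $i$ forms the empirical table $\widehat P_i$ to total variation accuracy $\epsilon_1$ and sends it to $\mc N_i^\kappa$. All later steps use the model $\widehat P$.
\STATE Each agent estimates its occupancy measure under the uniform policy, to $\ell_1$-accuracy $\zeta$, by a vector $\widetilde\lambda_i^0\in\Lambda_i$.
\FOR{$t=0,\dots,T$}
\STATE Each agent sends $r_i^t=\nabla f_i(\widetilde\lambda_i^t)$ to $\mc N_i^\kappa$. Let $\pi^t=\widetilde\pi_{r^t}$ be the policy of Proposition \ref{prop:local}.
\STATE The agents simulate $\pi^t$, and each estimates $\lambda_i^{\pi^t}$, to $\ell_1$-accuracy $\zeta$, by $\widetilde\mu_i^t\in\Lambda_i$.
\STATE Each agent sets $\widetilde\lambda_i^{t+1}=(1-\zeta)\widetilde\lambda_i^t+\zeta\widetilde\mu_i^t$.
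\ENDFOR
\STATE \textbf{Output:} $\pi^T$.
\end{algorithmic}
\end{algorithm}

In lines 3 and 6, each agent averages its discounted visit counts over simulated trajectories of length $\mc O(\log(1/\zeta))$ and rescales the result to mass $1/(1-\gamma)$.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

\begin{assumption}\label{as:sample}
The agents can draw independent initial states from $\xi$. They can also draw independent transitions $(z,s')$, where $s'\sim P(\cdot|z)$ and every value of every $z_{\mc N_i^1}$ has probability at least $p_0>0$.
\end{assumption}

A generative model queried at uniform points gives $p_0=q^{-(\Delta+1)}$. Hidden constants and polynomial degrees depend only on $(\gamma,\rho,\sigma,R,\tau,L_\lambda,\Delta,q,p_0)$.

We first show that a policy close to $\pi_r$ in relative entropy has nearly the same local occupancy measures, even in a slightly different model. Put $J_r^\star:=\xi V_\infty$.

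\begin{proposition}\label{prop:stab}
Let $\pi_r$, $J_r^\star$ and $\lambda^{\pi_r}$ be defined by a regular kernel $P$. Run any policy $\pi$ under a product kernel $P'$ with $\TV(P_i(\cdot|z),P_i'(\cdot|z))\le\epsilon_1$ for all $i$ and $z$, and put $\mc D(\pi)=\sum_t\gamma^t\,\E\KL(\pi_t(\cdot|s^t)\|\pi_r(\cdot|s^t))$. Then
\[
\text{\pa{I}}\ \ J_r(\pi)=J_r^\star-\tau\mc D(\pi)+\mc O(n\epsilon_1),\qquad
\text{\pa{II}}\ \ \|\lambda^\pi-\lambda^{\pi_r}\|_1=\mc O\big(\sqrt{n\mc D(\pi)}+n\epsilon_1\big).
\]
\end{proposition}

\begin{proof}
For every $V$, we have $|P'V-PV|\le\epsilon_1\sum_i\osc_iV$. Part \pa{I} follows from \eqref{eq:telescope} for $P'$, with $V=V_\infty$, because $Q_\infty-V_\infty=\tau\log\pi_r$.

For \pa{II}, let $g$ be a function of $z$ with $\max_l\osc_lg\le G$. Fix $s$, and condition $\pi_r(\cdot|s)$ on the actions of a set of agents that contains $j$. Changing $z_j$ adds to $Q_\infty$ a function $U'$ of the remaining actions with $\osc_kU'\le4\tau C_{kj}$, where $C=K(Q_\infty)/(4\tau)$. By Lemma \ref{lem:dob} \pa{II}, the conditional expectation of $g$ changes by at most
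\begin{equation}\label{eq:pin}
G\big(1+\|(I-C)^{-1}C\|_0\big)\le G/\alpha .
\end{equation}
Averaging over $a_j$ shows that $\osc_j(\pi_rg)\le G/\alpha$ as a function of $s$. Moreover, as in \cite{kulske}, revealing the actions one at a time gives a martingale whose increments have conditional range at most $G/\alpha$. By Hoeffding's lemma, $\log\pi_re^{x(g-\pi_rg)}\le nx^2G^2/(8\alpha^2)$ for all real $x$. The variational inequality $\nu\phi\le\KL(\nu\|\mu)+\log\mu e^\phi$ then gives, for every distribution $\nu$ of the joint action,
\begin{equation}\label{eq:transport}
|\nu g-\pi_rg|\le\frac G\alpha\sqrt{\frac n2\KL(\nu\|\pi_r(\cdot|s))}.
\end{equation}

Take a test reward $u=\sum_iu_i$ with $\|u_i\|_\infty\le1$. Let $V^u$ and $Q^u=u+\gamma PV^u$ be its unregularized value functions under $\pi_r$. By \eqref{eq:pin}, the number $G=\max_j\osc_jQ^u$ satisfies $G\le2+\gamma\bar\rho G/\alpha=2+\sqrt\gamma\,G$, so $G=\mc O(1)$. By \eqref{eq:telescope},
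\[
\langle u,\lambda^\pi-\lambda^{\pi_r}\rangle=\sum_t\gamma^t\,\E\big[Q^u(z^t)-V^u(s^t)\big]+\mc O(n\epsilon_1).
\]
Apply \eqref{eq:transport} and the Cauchy--Schwarz inequality, and maximize over $u$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:trans}--\ref{as:sample} hold and that $\sigma R/\tau<\theta_c(\gamma,\rho)$. Let $\epsilon,\delta\in(0,1/2)$, and run Algorithm \ref{alg:main} with $\epsilon_1$ a sufficiently small constant multiple of $\epsilon$. With probability at least $1-\delta$, it returns a stationary $\kappa$-local policy with $\kappa=\mc O(\log(1/\epsilon))$ and
\[
F(\pi^T)\ge F^\star-\epsilon .
\]
It uses $\mc O(\epsilon^{-2}\log(n/\delta))$ transitions and $\operatorname{poly}(1/\epsilon)\log(n/\delta)$ initial states. Agent $i$ communicates only with $\mc N_i^\kappa$. Its expected computation is $\operatorname{poly}(1/\epsilon)\log(n/\delta)$ in training and $\operatorname{poly}(1/\epsilon)$ per action afterwards.
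\end{theorem}

\begin{proof}
By the Chernoff and Hoeffding inequalities, the stated number of transitions achieves the accuracy in line 2 for all agents with probability $1-\delta/2$. On this event, $\widehat P$ is regular. (Off this event, let Algorithm \ref{alg:diff} return $0$ whenever $\sum_iw_i>\bar\rho$, which preserves its cost bound.) With $\mc O(\zeta^{-2}\log(nT/\delta))$ simulated trajectories per estimate, all estimates in lines 3 and 6 are accurate with probability $1-\delta/2$. We work on these events. The resource bounds follow from Proposition \ref{prop:local}.

\textit{Step 1: optimization in the model $\widehat P$.} Let $x(\pi)=(\lambda^\pi,\mc H(\pi))$ and $\Phi(\lambda,h)=f(\lambda)+\tau h$. On the convex hull of the points $x(\pi)$, the function $\Phi$ has oscillation $\mc O(n)$. Let $\Phi^\star$ be its supremum there. Let $x^0$ correspond to the uniform policy, and define $x^t=(\lambda^t,h^t)$ by $x^{t+1}=(1-\zeta)x^t+\zeta x(\pi^t)$. Then $\|\lambda_i^t-\widetilde\lambda_i^t\|_1\le\zeta$ for all $i$ and $t$. Put
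\[
e_t=\Phi^\star-\Phi(x^t),\qquad G_t=J_{r^t}^\star-\langle r^t,\lambda^t\rangle-\tau h^t .
\]
By Proposition \ref{prop:local} and Proposition \ref{prop:stab} \pa{I} with equal kernels, $J^\star_{r^t}$ is the maximum of $J_{r^t}$, and $\pi^t$ attains it up to $\mc O(n\zeta)$. Concavity and smoothness therefore give, for all $w\in[0,1]$,
\begin{equation}\label{eq:fw}
e_t\le G_t+\mc O(n\zeta),\qquad \Phi\big((1-w)x^t+wx(\pi^t)\big)\ge\Phi(x^t)+wG_t-\mc O\big(n(w\zeta+w^2)\big).
\end{equation}
Taking $w=\zeta$ gives $e_{t+1}\le(1-\zeta)e_t+\mc O(n\zeta^2)$, so $e_T=\mc O(n\zeta)$. Taking $t=T$ and $w=\sqrt\zeta$ then gives $G_T=\mc O(n\sqrt\zeta)=\mc O(n\epsilon_1^2)$.

\textit{Step 2: removing the mixture.} Write $r=r^T$ and $\widetilde\lambda=\widetilde\lambda^T$. The point $x^T$ is a convex combination of points $x(\pi)$, and $G_T$ is the same combination of the numbers $\tau\mc D(\pi)$. Proposition \ref{prop:stab} \pa{II} and Jensen's inequality give $\|\widetilde\lambda-\lambda^{\pi_r}\|_1=\mc O(\sqrt{nG_T}+n\zeta)=\mc O(n\epsilon_1)$.

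\textit{Step 3: returning to the true model.} Keep $\pi_r$ and $J^\star_r$ as defined by $\widehat P$, and evaluate all other policies under the true kernel. By concavity and Proposition \ref{prop:stab} \pa{I}, every policy satisfies
\[
nF(\pi)\le f(\widetilde\lambda)-\langle r,\widetilde\lambda\rangle+J_r(\pi)\le f(\widetilde\lambda)-\langle r,\widetilde\lambda\rangle+J_r^\star+\mc O(n\epsilon_1).
\]
For $\pi=\pi^T$, we have $\mc D(\pi)=\mc O(n\zeta)$, so the second inequality is tight up to $\mc O(n\epsilon_1)$. Step 2 and Proposition \ref{prop:stab} \pa{II} give $\|\lambda^{\pi^T}-\widetilde\lambda\|_1=\mc O(n\epsilon_1)$, so the first is as well. Hence $F^\star-F(\pi^T)=\mc O(\epsilon_1)$.
\end{proof}

\begin{remark}[Long-Range Interactions]
Propositions \ref{prop:riccati} and \ref{prop:stab} use only the product form of the kernel, its regularity and \eqref{eq:sub}. The same holds for Proposition \ref{prop:local} if the conditional laws are computed exactly. Repeating the last proof with exact quantities shows that some $\kappa$-local policy has gap $\mc O(e^{-c\kappa})$, for a constant $c>0$. This existence statement therefore also covers regular kernels of unbounded range, of the kind studied in \cite{source}, on graphs of arbitrary degree.
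\end{remark}

\section{HARDNESS BEYOND THE THRESHOLD}\label{sec:hard}

Fix $\gamma\in(0,1)$, $\rho\in(0,1/\gamma)$ and $\theta>\theta_c(\gamma,\rho)$. By continuity of $\theta_c$, we can choose $\rho_0$ and $c$ such that
\begin{equation}\label{eq:super}
0<\rho_0<\rho,\qquad \alpha_0:=\sqrt\gamma\,\rho_0<1,\qquad c>(1-\alpha_0)^2,\qquad \frac{4c(1-\gamma\rho_0)}{\gamma}<\theta .
\end{equation}
We build clusters of agents whose optimal collective behavior breaks a sign symmetry, and then couple the signs along a cubic graph. The auxiliary symbols introduced in this section are local to it.

\subsection{A Scalar Control Problem}

Let $\psi(w)=c(1-e^{-w^2/2})$. This function is even, bounded, Lipschitz and increasing in $|w|$, and $|\psi''|\le c$. For a real sequence $u$, define
\[
\Gamma(u)=\sum_{t\ge0}\gamma^t\big[\psi(w_t)-u_t^2/2\big],\qquad w_t=\rho_0w_{t-1}+u_t,\quad w_{-1}=0 .
\]

\begin{lemma}\label{lem:scalar}
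The supremum $\Gamma^\star$ of $\Gamma$ is positive and is attained at a sequence $u^\star$ with $u_0^\star\ne0$.
\end{lemma}

\begin{proof}
Take $w_t=x\gamma^{-t/2}$ for $0\le t<t_0$, and $w_t=0$ afterwards. As $x\to0$,
\[
\Gamma=\frac{x^2}{2}\Big[ct_0-(t_0-1)(1-\alpha_0)^2-1-\alpha_0^2+o(1)\Big].
\]
By \eqref{eq:super}, this is positive for large $t_0$ and small $x\neq0$. Whenever $\Gamma(u)\geq0$, we have $\sum_t\gamma^tu_t^2\le2c/(1-\gamma)$. A maximizing sequence thus has a coordinatewise convergent subsequence. Its limit is a maximizer, by dominated convergence and Fatou's lemma. If $u_0^\star=0$, shifting time would give $\Gamma^\star\le\gamma\Gamma^\star$, which is impossible.
\end{proof}

We put $\chi(w)=\sin\big(\pi w/(2u_0^\star)\big)$, so that $|\chi|\le1$ and $\chi(\pm u_0^\star)=\pm1$.

\subsection{The Hard Networks}

Let $\mc G_0$ be a connected cubic graph with $m$ vertices. Give its edges signs $J_{vv'}\in\{\pm1\}$, which may be random, and put $S_J(y)=\sum_{\{v,v'\}\in E(\mc G_0)}J_{vv'}y_vy_{v'}$. By multilinearity, the maximum $S_J^\star$ of $S_J$ over $[-1,1]^m$ is attained in $\{\pm1\}^m$.

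We fix a small constant $\omega>0$ below and then let $\tau\to\infty$. All asymptotic estimates are uniform in $\mc G_0$, in the law of $J$ and in the policy. Set
\[
k=\frac{\gamma\rho_0}{1-\gamma\rho_0},\qquad \bar a=\tanh(k/\tau),\qquad \ell=\tau^{-2},\qquad \eta=1/\lceil\sqrt\tau\rceil,\qquad N=\lceil\tau^5\rceil .
\]

\paragraph{Agents} Each vertex $v$ becomes a cluster of $N$ agents, so $n=mN$. Two agents are adjacent if their clusters are equal or adjacent. Agent $j$ in cluster $v$ has an action $a_j\in\{\pm1\}$ and a state $(e_j,b_j)$. Here $e_j\in\{-1,0,1\}$, and the label $b_j\in\{-1,0,1\}^3$ has one entry for each neighbor of $v$. The utility is linear, with reward $r_j=e_j$, so $R=2$.

Call agent $j$ \textit{free} if $e_j=0$. Let $x_j=a_j$ if $j$ is free, and $x_j=e_j$ otherwise. Let $\bar b_{v,v'}$ be the average of $b_j(v')$ over cluster $v$, and define
\[
w_v=\frac1\ell\Big(\frac1N\sum_{j\in v}x_j-(1-\eta)\bar a\Big),\qquad \Psi_v=\psi(w_v)+\omega\sum_{v'\sim v}\bar b_{v,v'}\chi(w_v)\chi(w_{v'}).
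\]

\paragraph{Transitions} The next label of every agent is $0$. For $j$ in cluster $v$, the next value of $e_j$ is $0$ with probability $1-\eta$ and $\pm1$ with probability $(\eta\pm\varphi_v)/2$, where
\begin{equation}\label{eq:phi}
\varphi_v(z)=\frac\eta2\sin\Big(\frac{2\rho_0\ell w_v}{\eta}\Big)+\frac{\rho_0\tau\ell^2}{k}\Psi_v .
\end{equation}
For large $\tau$, we have $|\varphi_v|\le3\eta/4$, so these are probabilities. The first term of \eqref{eq:phi} equals $\rho_0\ell w_v+\mc O(\ell^2w_v^2/\eta)$, and its absolute value is at most $\rho_0\ell|w_v|$.

\paragraph{Initial State} Initially, $b_j(v')=J_{vv'}$ for all $j$ in cluster $v$. The variables $e_j$ are independent of each other and of $J$, with the law above for $\varphi_v=0$.

\begin{lemma}\label{lem:valid}
If $\omega$ is small and $\tau$ is large, Assumption \ref{as:trans} holds with $\rho$ and $\sigma=\theta\tau/2$. In particular, $\sigma R/\tau=\theta$.
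\end{lemma}

\begin{proof}
Changing $z_j$ for $j\in v$ moves $w_v$ by at most $2/(N\ell)$ and each $\bar b_{v,v'}$ by at most $2/N$. Any first or second difference of $P_i$ has half the size of the corresponding difference of $\varphi$. Hence $M_{ij}\le(\rho_0+\mc O(\tau\ell))/N$ within a cluster, and $M_{ij}=\mc O(\tau\ell/N)$ between adjacent clusters. It follows that $\|M\|_0\le\rho_0+o(1)\le\rho$.

The sine term and the $\psi$ term contribute to $K(P_i)_{jj'}$ only when $i,j,j'$ lie in one cluster. They contribute at most $4\rho_0^2/(\eta N^2)$ and $2c\rho_0\tau/(kN^2)$, respectively. For each $j$, the remaining term contributes $\mc O(\omega\tau/N^2)$ for $\mc O(N^2)$ pairs $(i,j')$. Therefore
\[
\|\Sigma\|_0\le\tau\Big(\frac{2c(1-\gamma\rho_0)}{\gamma}+\mc O(\omega)+o(1)\Big)\le\frac{\theta\tau}{2},
\]
where the last step uses \eqref{eq:super}.
\end{proof}

From now on, $\omega$ is fixed.

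\begin{proposition}\label{prop:value}
There is a number $F_0$, independent of $\mc G_0$ and $J$, such that
\begin{align}
\frac{F(\pi)-F_0}{\tau\ell^2}&\le\Gamma^\star+\frac{2\omega}{m}\,\E S_J\big(\chi(w^0)\big)+o(1)\quad\text{for every policy }\pi,\label{eq:up}\\
\frac{F^\star-F_0}{\tau\ell^2}&\ge\Gamma^\star+\frac{2\omega}{m}\,\E S_J^\star-o(1),\label{eq:low}
\end{align}
where $w^t_v=w_v(z^t)$ and $\chi$ acts on each coordinate.
\end{proposition}

\begin{proof}
\textit{Step 1: a formula for the value.} Apply \eqref{eq:telescope} with $V(s)=(1+k)\sum_je_j$. We have $\xi V=0$ and $\gamma(1+k)=k/\rho_0$. Since $\eta\tau\to\infty$,
\[
r+\gamma PV-V=k\sum_{j\text{ free}}a_j-kn(1-\eta)\bar a+\tau\ell^2N\sum_v\big(\Psi_v+o(1)w_v^2\big).
\]
Let $\pi^\circ$ be the product policy under which free agents play with mean $\bar a$ and the others play uniformly. Put $\mc K_t=\E\KL(\pi_t(\cdot|s^t)\|\pi^\circ(\cdot|s^t))$. Under every policy, the expected number of free agents is $(1-\eta)n$. Hence
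\[
k\,\E\sum_{j\text{ free}}a_j^t+\tau\Ent(a^t\mid s^t)=\tau n\big[\log2+(1-\eta)\log\cosh(k/\tau)\big]-\tau\mc K_t .
\]
Collect the constant terms in $F_0$, and write $\|X\|_\gamma^2=\sum_t\gamma^t\E(X^t)^2$. The labels vanish after time zero, so
\begin{equation}\label{eq:value}
\frac{F(\pi)-F_0}{\tau\ell^2}=\frac1m\sum_v\Big[\sum_t\gamma^t\E\psi(w_v^t)+o(1)\|w_v\|_\gamma^2\Big]-\sum_t\frac{\gamma^t\mc K_t}{mN\ell^2}+\frac{2\omega}{m}\E S_J\big(\chi(w^0)\big).
\end{equation}

Define the collective control $u_v^t=(N\ell)^{-1}\sum_{j\in v,\ j\text{ free}}(a_j^t-\bar a)$. The next states of the agents are conditionally independent. Thus, with $\varphi_v(z^{-1}):=0$,
\begin{equation}\label{eq:dyn}
w_v^t=\varphi_v(z^{t-1})/\ell+u_v^t+Y_v^t,\qquad \E(Y_v^t)^2=\mc O\big(1/(N\ell^2)\big)=\mc O(1/\tau).
\end{equation}
Since $|\varphi_v|/\ell\le\rho_0|w_v|+\mc O(1/\tau)$, it follows that
\begin{equation}\label{eq:l2}
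(1-\alpha_0)\|w_v\|_\gamma\le\|u_v\|_\gamma+o(1).
\end{equation}

\textit{Step 2: the upper bound.} Under $\pi^\circ(\cdot|s)$, the variables $u_v$ are independent, centered and sub-Gaussian with variance proxy $1/(N\ell^2)$. Consequently, $\E_{\pi^\circ}\exp\big((1-1/\tau)N\ell^2u_v^2/2\big)\le\sqrt\tau$. The variational inequality for relative entropy gives
\begin{equation}\label{eq:cost}
\frac{\mc K_t}{mN\ell^2}\ge\frac{1-1/\tau}{2m}\sum_v\E(u_v^t)^2-\frac{\log\tau}{2N\ell^2},
\end{equation}
and the last term is $o(1)$.

Let $\bar w_v^t=\rho_0\bar w_v^{t-1}+|u_v^t|$, with $\bar w_v^{-1}=0$. By \eqref{eq:dyn}, the excess $X^t=(|w_v^t|-\bar w_v^t)_+$ satisfies $X^t\le\rho_0X^{t-1}+|Y_v^t|+\mc O(1/\tau)$, so $\|X\|_\gamma=o(1)$. The properties of $\psi$ give $\psi(w_v^t)\le\psi(\bar w_v^t)+\mc O(X^t)$. By \eqref{eq:l2} and \eqref{eq:cost}, the first two terms of \eqref{eq:value} total at most
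\[
\frac1m\sum_v\E\sum_t\gamma^t\Big[\psi(\bar w_v^t)-\big(\tfrac12-o(1)\big)(u_v^t)^2\Big]+o(1).
\]
On each sample path, the sum over $t$ is negative unless $\sum_t\gamma^t(u_v^t)^2\le4c/(1-\gamma)$. In that case, it equals $\Gamma(|u_v|)+o(1)$. It is thus always at most $\Gamma^\star+o(1)$, which proves \eqref{eq:up}.

\textit{Step 3: the lower bound.} Fix $t_0$. Let $\hat u_t=u_t^\star\mathbf 1\{t\le t_0\}$, and let $\hat w$ be the corresponding scalar trajectory. A centralized policy reads $J$ from $s^0$ and chooses $y\in\{\pm1\}^m$ with $S_J(y)=S_J^\star$. At time $t$, the free agents of cluster $v$ play independently with mean $\bar a+\ell y_v\hat u_t$, and the other agents play uniformly.

Since $\bar a\to0$ and $\ell\to0$, a second-order expansion and the convexity of relative entropy give $\mc K_t/(mN\ell^2)\le(1+o(1))\hat u_t^2/2$. Moreover, $\|u_v-y_v\hat u\|_\gamma=o(1)$, so $\|w_v\|_\gamma=\mc O(1)$ by \eqref{eq:l2}. We have $\varphi_v/\ell-\rho_0w_v\to0$ uniformly for bounded $w_v$. By \eqref{eq:dyn} and induction on $t$, it follows that $w_v^t-y_v\hat w_t\to0$ in probability for each $t$.

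The functions $\psi$ and $\chi$ are bounded and Lipschitz, $\psi$ is even, and $\chi(y_v\hat w_0)=y_v$. Hence \eqref{eq:value} is at least $\Gamma(\hat u)+(2\omega/m)\E S_J^\star-o(1)$. Finally, $\Gamma(\hat u)\to\Gamma^\star$ as $t_0\to\infty$, which proves \eqref{eq:low}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $\rho\in(0,1/\gamma)$, $R>0$ and $\theta>\theta_c(\gamma,\rho)$. For every sufficiently large $\sigma$, with $\tau=\sigma R/\theta$, there are constants $\Delta$ and $\epsilon_0,c_0>0$ for which the following statements hold. The instances are known to the agents, satisfy Assumptions \ref{as:trans} and \ref{as:util}, and have linear utilities, binary actions and $q=162$.
\begin{enumerate}
\item[\pa{I}] Approximating $F^\star$ within $\epsilon_0$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability $3/4$, an $\epsilon_0$-optimal policy that can be executed in polynomial time.
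\item[\pa{II}] For infinitely many $n$, there is an instance on which every $\kappa$-local policy with $\kappa\le c_0\log n$ has $F(\pi)\le F^\star-\epsilon_0$. This remains true if the agents have memory and globally shared randomness.
\end{enumerate}
\end{theorem}

\begin{proof}
Scaling the rewards and $\tau$ together, we may take $R=2$. We use the networks above, which have degree $4N-1$ and are admissible by Lemma \ref{lem:valid}. We take $\tau$ large enough that the $o(1)$ terms in Proposition \ref{prop:value} are small multiples of $\omega$, and we let $\epsilon_0$ be a small multiple of $\omega\tau\ell^2$.

The transition table of an agent is a fixed finite table that does not depend on $\mc G_0$. It can be made rational by rounding $\varphi_v$ to a multiple of $N^{-2}$. This changes $\|M\|_0$ by $\mc O(1/N)$, $\|\Sigma\|_0$ by $\mc O(1)$, and \eqref{eq:value} and \eqref{eq:dyn} by $o(1)$, so all the estimates remain valid.

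For \pa{I}, take $J\equiv-1$, so that $S_J^\star=2\operatorname{MaxCut}(\mc G_0)-3m/2$. Max-Cut is APX-hard on cubic graphs \cite{alimonti} and is additive over components. Thus, for some $c_*>0$, it is NP-hard to approximate $S_J^\star$ within $c_*m$ on connected cubic graphs. By Proposition \ref{prop:value},
\[
\frac{F^\star-F_0}{\tau\ell^2}=\Gamma^\star+\frac{2\omega}{m}S_J^\star+o(1).
\]
The numbers $F_0$ and $\Gamma^\star$ are fixed constants, so an $\epsilon_0$-approximation of $F^\star$ solves this problem. Likewise, \eqref{eq:up} and \eqref{eq:low} show that an $\epsilon_0$-optimal policy satisfies $S_J^\star-c_*m/2\le\E S_J(\chi(w^0))\le S_J^\star$. Sampling its first action repeatedly then estimates $S_J^\star$ within $c_*m$ with high probability.

For \pa{II}, take connected cubic graphs with girth $\Omega(\log m)$ \cite{erdos}. Let $J_{vv'}=y_vy_{v'}$, where $y$ is uniform on $\{\pm1\}^m$. Then $S_J^\star=3m/2$.

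Suppose that each $a_i^0$ is a function of $s^0_{\mc N_i^\kappa}$ and of randomness independent of $s^0$. The term $J_{vv'}\chi(w_v^0)\chi(w_{v'}^0)$ depends on $J$ only through edges inside the ball of radius $\kappa+2$ around $v$. If the girth exceeds $2\kappa+5$, this ball is a tree, and the signs on it are independent and uniform. The expectation $\E S_J(\chi(w^0))$ is therefore unchanged if all the signs of $\mc G_0$ are replaced by independent uniform signs $J'$.

Each of the $2^m$ variables $S_{J'}(y)$ is sub-Gaussian with variance proxy $3m/2$. Hence
\[
\E S_J\big(\chi(w^0)\big)\le\E S_{J'}^\star\le m\sqrt{3\log2}<1.45\,m .
\]
By Proposition \ref{prop:value}, $F^\star-F(\pi)\ge\tau\ell^2(\omega/10-o(1))\ge\epsilon_0$. Since $N$ is a constant, the girth condition holds for all $\kappa\le c_0\log n$ once $c_0$ is small and $m$ is large.
\end{proof}

\begin{remark}[The Condition $\rho<1/\gamma$]
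The analyses in \cite{alfano,source} rest on a first-order condition of the form $\rho<1/\gamma$. Such a condition alone cannot give global optimality uniformly over degrees, because Theorem \ref{thm:lower} allows $\rho$ to be arbitrarily small and $\tau/R$ to be arbitrarily large. A second critical value also appears: when $1/\sqrt\gamma\le\rho<1/\gamma$, we have $\theta_c=0$, and no positive bound on $\sigma R/\tau$ suffices.
\end{remark}

\begin{remark}[Scope of the Threshold]
The threshold is exact for the ratio $\sigma R/\tau$. Theorem \ref{thm:upper} holds for all $\sigma$ and $\Delta$, whereas the hard instances need $\sigma$ and $\Delta$ to be large constants depending on $(\gamma,\rho,\theta)$. For a prescribed small $\sigma$ or $\Delta$, the tractable region may be larger. The degree of the polynomial in Theorem \ref{thm:upper} grows as the threshold is approached, and we make no claim at equality.
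\end{remark}

\section{CONCLUSIONS}

For entropy-regularized networked MARL with concave utilities, locality and computational tractability break down at the same explicit value of $\sigma R/\tau$. Below it, the Riccati inequality \eqref{eq:riccati} is stable, and agents that communicate over a logarithmic radius learn a globally near-optimal policy in polynomial time. Above it, the optimal control of a cluster can break a symmetry, and coordinating the clusters is both NP-hard and nonlocal. Open directions include the exact threshold at a fixed degree, the average-reward criterion and utilities that are not concave.

\end{document}
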